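# Decay of Sensitivity without Convexity for Optimization-Based Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lookahead policies are attractive for offline reinforcement learning (RL) because errors in distant parameters barely affect the current action. This exponentially decaying sensitivity (EDS) is known for strongly convex models and near regular local solutions. For nonconvex models it is false in general. We show that arbitrarily small independent noise in the prices restores it globally. The action sets may be any compact sets, the action costs may be discontinuous, and the dynamics may be any smooth contracting system. The decay length grows at most like $e^{O(\Lambda)}$, where $\Lambda$ compares the coupling between stages with the noise. We construct models in which it is $e^{\Omega(\sqrt{\Lambda/\log\Lambda})}$, so no polynomial bound is possible. For controllable models with arbitrary hard constraints, we prove a weaker robustness bound that is still independent of the horizon. As consequences, nonconvex predictive control has bounded regret with polylogarithmic lookahead, and its prices can be learned offline from a number of samples independent of the planning horizon.

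## I. Introduction

A lookahead policy chooses its action by solving a planning problem over the next $T$ stages. Khattar and Jin [12] use such a policy as the actor in offline RL and learn one parameter per stage, for example a virtual electricity price. Their case for this design is EDS: an error in a distant parameter should hardly move the current action. Their analysis needs a convex model, regularity conditions at the optimal parameter, and a learned parameter that is already close to it. The complexity term in their guarantee can grow exponentially with $T$.

Many planning models are not convex. Devices switch on and off, orders carry fixed costs, and dynamics are nonlinear. EDS can then fail completely. Take actions $\pm1$, a unit cost for each switch, and zero prices before the last stage. The sign of the last price determines every action, however large $T$ is. We ask *whether optimality, without convexity, can make a policy insensitive to the distant future, and how far ahead the policy must look before this happens.*

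The example depends on an exact tie, and real price forecasts are noisy. A classical heuristic of Imry and Ma [9] says that noise of size $\sigma$ separates the costs of two plans by $\sigma\sqrt h$ over $h$ stages. One plan should therefore be discarded after about $\sigma^{-2}$ stages. The heuristic ignores that both plans are chosen after the noise is seen. We show that its qualitative conclusion is right, but that its time scale can be wrong by more than any polynomial factor.

*Contributions.* First, we prove global EDS for nonconvex and mixed-integer actors under arbitrarily weak price noise (Theorem III.1). Second, we prove horizon-free robustness for controllable models with arbitrary states and constraints (Theorem III.2). Third, we show that neither result admits polynomial bounds (Theorem IV.1). Finally, we derive regret and offline RL guarantees (Theorems IV.2 and IV.3).

### A. Related Work

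Global EDS holds for controllable linear systems with smooth, strongly convex costs [14]. For nonlinear programs, the results of [17], [13] are local and need constraint qualifications and second-order conditions. The regret analysis of [13] inherits these conditions. Correlation decay for random discrete decision networks is proved in [8] when the noise is strong relative to the interactions. Near-optimal solutions of a particular random dynamic program are analyzed in [2].

The closest results concern randomly forced Lagrangian systems. Hyperbolicity of minimizers and exponential convergence are proved in [7], [11], [10] for smooth, statistically stationary systems on a torus. Those results are almost sure and asymptotic. Ours are explicit finite-horizon bounds, and they allow arbitrary time variation, discrete actions and discontinuous costs. The Imry–Ma argument was made rigorous in [1] and quantitative in [5]. For general systems these works control spatial averages, in which errors of opposite sign cancel. We control the errors themselves.

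Several tools are adapted from earlier work. Lemma 1 is a weighted form of the contact-set argument in Jensen's lemma [4, Appendix]. It is related to isolation in smoothed analysis [3] and to the nondegeneracy estimates of [11]. Exchanging two minimizers at quadratic cost is Mather's idea [15]. The multiscale covering in Theorem III.2 follows the scheme of [5], and our lower bound builds on the hierarchical lattices of [6]. The learning rule and the regression analysis in Theorem IV.3 are those of [18].

*Notation.* We write $[T]=\{1,\dots,T\}$ and $|\cdot|$ for the Euclidean norm or cardinality. Intervals consist of integers. The letter $c$ denotes an absolute constant that may change between occurrences, and lsc means lower semicontinuous.

*Paper organization.* Section II gives the setting, and Section III the sensitivity bounds. Section IV contains the lower bound and the performance guarantees. Section V discusses two applications, and Section VI concludes. Proofs are in the Appendix.

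## II. Preliminaries

### A. Markov decision process and offline RL

Consider a Markov decision process with rewards in $[0,1]$, discount factor $\gamma$ and initial state $s_0$. Put $V=1/(1-\gamma)$. A policy $\pi$ has return $J(\pi)$, action-value function $Q^\pi$, Bellman operator $\mathcal T^\pi$ and normalized discounted occupancy $d^\pi$. The dataset $\mathcal D$ consists of $n\ge2$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$. Empirical means are written $\mathbb E_{\mathcal D}$.

### B. Optimization solution functions

A *plan* is a sequence $a=(a_1,\dots,a_T)$ with $a_t\in\mathcal A_t$, where $\mathcal A_t$ is any nonempty compact subset of the unit ball of $\mathbb R^d$. The actor minimizes

$$H_\theta(a)=F(a)+\sum_{t=1}^T\langle\zeta_t+\xi_t,a_t\rangle.\tag{1}$$

Here $F$ is the lsc cost of the lookahead model after the planned states have been eliminated. The virtual prices $\theta=(\zeta_1,\dots,\zeta_T)$ are the policy parameters, and $\xi_t$ is the noise in the price forecast. Both $F$ and $\xi$ are known in the current state.

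The policy $\pi_\theta$ returns the first action of a global minimizer, with ties broken measurably. When $\theta$ is fixed we absorb it into $F$ and write $H$.

**Definition 1.** A plan is *$\eta$-optimal on $W$* if no change confined to the stages in $W$ lowers $H$ by more than $\eta$.

For example, a minimizer of $H_{\theta'}$ is $\eta$-optimal for $H_\theta$ on $[h]$ with $\eta=2\sum_{t\le h}|\zeta_t-\zeta_t'|$, whatever its later prices are.

## III. Nonconvex Actor Framework

### A. Actor optimization model

**Assumption 1.** The $\xi_t$ are independent, and their densities satisfy, for some $\kappa>0$,

$$\int\inf_{|u|\le r}\varphi_t(y+u)\,dy\ge1-\kappa r\qquad\text{for all }r\ge0.$$

Uniform noise on a ball of radius $\sigma$, or on $[-\sigma,\sigma]^d$, has $\kappa=d/\sigma$. Gaussian noise with covariance $\sigma^2I$ has $\kappa=2\sqrt d/\sigma$. Any price process independent of $\xi$ can be added by conditioning on it.

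**Assumption 2.** The function $F$ is finite, and the following holds for some $L>0$ and $\tau\ge1$. At every plan, the mixed second difference of $F$ under changes $v$ at stage $t$ and $v'$ at stage $t'\ne t$ has absolute value at most

$$L\tau^{-2}\,2^{-|t-t'|/\tau}\,|v|\,|v'|.$$

This condition restricts only the coupling between different stages. The coupling need not be weak, and the example in Section I satisfies it. So does the following standard class of models.

**Proposition 1.** Let $x_{t+1}=G_t(x_t,a_t)$ and $F=\sum_t[f_t(x_t,a_t)+\psi_t(a_t)]$, where the $\psi_t$ are arbitrary real-valued lsc functions. Suppose that, for all states and all actions in the unit ball, $G_t$ and $f_t$ are $C^2$ with first and second derivatives bounded by $B$, and $\|\partial_xG_t\|\le\alpha<1$. Then Assumption 2 holds with $L$ and $\tau$ depending only on $B$ and $\alpha$.

### B. Curvature from noisy prices

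Noise enters our upper bounds only through the next lemma. It supplies, with positive probability, the quadratic growth that strong convexity would supply always.

**Lemma 1.** Let Assumption 1 hold. Let $F$ be lsc and not identically $+\infty$, and let $w_t\ge0$. With probability at least $\prod_t(1-2\kappa w_t)_+$, some plan $x$ satisfies

$$H(z)\ge H(x)+\sum_tw_t|z_t-x_t|^2\qquad\text{for all plans }z.\tag{2}$$

The same bound holds conditionally on those $\xi_t$ for which $w_t=0$.

Letting $w\to0$ shows that the minimizer is almost surely unique. If every $w_t\le1/(4\kappa)$, the probability is at least $\exp(-4\kappa\sum_tw_t)$.

### C. Robustness of the actor

Put

$$\Lambda=\kappa L,\qquad \ell_*=\tau e^{c_0(1+\Lambda)},\qquad \lambda_\delta=\exp\Big(-\frac1{\ell_*\log(2/\delta)}\Big),$$

where $c_0$ is a sufficiently large absolute constant.

**Theorem III.1 (Global EDS).** Let Assumptions 1 and 2 hold. Fix $\theta$, $h\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\eta\ge0$ and all plans $y$ that are $\eta$-optimal for $H_\theta$ on $[h]\cap[T]$,

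$$|y_1-\pi_\theta|^2\le\frac c\delta\big(\kappa\eta+\Lambda\lambda_\delta^h\big).\tag{3}$$

In particular, prices after stage $h$ move the action by at most $\sqrt{c\Lambda/\delta}\,\lambda_\delta^{h/2}$. They may be arbitrarily large and may be chosen after seeing the noise. In the setting of Proposition 1, the costs and dynamics after stage $2h$ may also be replaced by any others in the same class, since this contributes only $\eta=O(\alpha^h)$.

**Corollary 1.** For fixed $\theta,\theta'$ and $h\le T$, with probability at least $1-2\delta$,

$$|\pi_\theta-\pi_{\theta'}|\le\frac{2\kappa}\delta\sum_{t\le h}|\zeta_t-\zeta_t'|+\sqrt{\frac{c\Lambda}\delta}\,\lambda_\delta^{h/2}.$$

At a fixed confidence level, an error of size $Z$ in *every* price therefore changes the action by $O(Z\log(1/Z))$, independently of $T$. Up to the logarithm, this is the robustness sought in [12, Lemma 1], now without convexity or a neighborhood restriction.

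Hard state constraints need a different model. Let trajectories $z=(z_1,\dots,z_T)$ range over an arbitrary nonempty compact subset of a product of metric spaces. The entry $z_t$ contains the state and all decisions. Only a continuous output $a_t(z_t)$, taking values in the unit ball, is priced. For real-valued lsc stage costs $f_t$, put

$$H_I(z)=\sum_{t\in I}\big[f_t(z_t)+\langle\xi_t,a_t(z_t)\rangle\big].$$

**Definition 2.** A trajectory $z$ is *$(D,Z)$-efficient* if $H_I(z)\le\min H_I+D+Z|I|$ for every interval $I$.

Controllability makes optimal trajectories efficient. Suppose any feasible trajectory can be joined to any other within $k$ steps, and the priced stage costs are bounded in absolute value by $B$. One can then switch to the best trajectory on $I$ and back at cost at most $4kB$. Hence, if every stage cost is misspecified by at most $Z/2\le B$, the optimum of the misspecified model is $(8kB,Z)$-efficient.

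**Theorem III.2 (Arbitrary constraints).** Let Assumption 1 hold, let $D>0$ and $Z\ge0$, and suppose $R=\min(T,D/Z)>e$. Then

$$\mathbb E\sup_{z,z'}\frac1T\sum_{t=1}^T|a_t(z_t)-a_t(z_t')|^2\le\frac{c(1+\kappa D)}{\log\log R},\tag{4}$$

where the supremum is over all $(D,Z)$-efficient pairs. If both trajectories are also within $ZT$ of the minimum total cost, then (4) holds with $R=D/Z>e$ for every $T$.

The bound does not depend on the state space, and it uses no regularity of the dynamics.

## IV. Theoretical Analysis

### A. Limits of the decay

The constant $\ell_*$ is large and the rate in (4) is slow. The next theorem shows that both features are intrinsic.

**Theorem IV.1.** For every sufficiently large integer $K$, there is a model (1) with

- horizon $T=2^K+1$ and dimension $d=\Theta(K^2\log K)$;
- finite action sets and coupling only between consecutive stages, satisfying Assumption 2 with $\tau=1$ and $L$ an absolute constant;
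- noise uniform on the unit ball.

It has two parameters, with prices of norm $O(1)$ that differ only at stage $T$, whose optimal plans are at distance at least $1/2$ at every stage with probability at least $0.9$.

Here the noise has the same order as the coupling, and $\Lambda=\Theta(K^2\log K)$. Apply (3) with $\eta=0$, $\delta=1/2$ and $h=2^K$. For $\tau=1$, the smallest decay length that is valid for all models must satisfy

$$e^{\Omega(\sqrt{\Lambda/\log\Lambda})}\le\ell_*\le e^{O(\Lambda)}\qquad(\Lambda\to\infty).$$

The Imry–Ma heuristic predicts a polynomial. The same example shows that $\log\log R$ in (4) cannot be replaced by $(\log R)^5$.

### B. Performance guarantees

Consider predictive control with lookahead $h$. At time $t$ the controller keeps its past actions and freezes the actions from $t+h$ onward at default values. It minimizes $H$ over the remaining stages and applies the action for stage $t$. It needs only the prices in its window.

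**Theorem IV.2.** Under Assumptions 1 and 2, the resulting plan $\hat a$ satisfies

$$\mathbb E\big[H(\hat a)-\min H\big]\le cLT\,e^{-\sqrt{h/\ell_*}}.$$

Thus $h\ge\ell_*\log^2T$ gives regret $O(L)$ against the global optimum in hindsight.

We turn to offline RL. Let $\Theta$ contain all $\theta$ with $|\zeta_t|\le1$. Let $\mathcal F$ be a class of $[0,V]$-valued critics that are $L_QV$-Lipschitz in the action, where $L_Q\ge1$. Write $\mathcal H$ for its log covering number in the supremum norm at scale $V/n$.

**Assumption 3.** For every $\theta\in\Theta$, we have $Q^{\pi_\theta}\in\mathcal F$ and $\mathcal T^{\pi_\theta}\mathcal F\subseteq\mathcal F$. At a sampled next state $s'$, the cost $F$ satisfies Assumption 2, and $\xi$ satisfies Assumption 1 conditionally on $F$, with common constants.

Following [18], define

$$\mathcal L(Q',Q,\theta)=\mathbb E_{\mathcal D}\big[Q'(s,a)-r-\gamma Q(s',\pi_\theta(s'))\big]^2,$$

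$$\mathcal F_\theta=\Big\{Q\in\mathcal F:\mathcal L(Q,Q,\theta)-\inf_{Q'\in\mathcal F}\mathcal L(Q',Q,\theta)\le\beta\Big\}.$$

Let $\hat\theta$ maximize $\inf_{Q\in\mathcal F_\theta}Q(s_0,\pi_\theta(s_0))$. Any maximization error adds to the bound below. Coverage is measured by

$$\mathcal C(\theta)=\sup_{Q\in\mathcal F}\frac{\|Q-\mathcal T^{\pi_\theta}Q\|^2_{2,d^{\pi_\theta}}}{\|Q-\mathcal T^{\pi_\theta}Q\|^2_{2,\mu}}.$$

**Theorem IV.3.** Let Assumption 3 hold, and put

$$S_n=\mathcal H+d\ell_*\log^3\!\big(nL_Q\ell_*(1+\kappa)\big)+\log(1/\delta).$$

Take $\beta=cV^2S_n/n$ with $c$ sufficiently large. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies

$$J(\pi_\theta)-J(\pi_{\hat\theta})\le\frac{cV}{1-\gamma}\sqrt{\frac{\mathcal C(\theta)S_n}{n}}.$$

The actor has $dT$ parameters and may be discontinuous in them. Its contribution to $S_n$ is nevertheless independent of $T$. Unlike the bound in [12], this one contains no residual parameter-mismatch term.

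## V. Examples

### A. Building energy management

Consider a stable thermal model with smooth comfort penalties and a quadratic ramping cost. Let the heat pump have action set $\{0\}\cup[1/2,1]$ and an arbitrary lsc tariff. Proposition 1 covers the thermal model and the tariff, and the ramping cost satisfies Assumption 2 directly.

Noise is necessary for Theorem IV.2. Take an on/off device that starts off, defaults to off, pays $1$ per switch, and earns $1/(2h)$ per active stage. Without noise the controller never starts it, and its regret is at least $T/(2h)-1$.

### B. Supply chain management

Integer lots, fixed ordering costs and hard warehouse capacities fit Theorem III.2. It suffices that priced stage costs are bounded and that any feasible inventory schedule can be joined to any other in a bounded number of steps. The mean squared error in the priced orders then tends to zero with the cost misspecification, uniformly in the horizon.

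## VI. Conclusion

Under noisy prices, optimization-based policies are robust at every horizon without convexity, but the distance over which they forget can be superpolynomial. Our results concern exact global minimizers and do not address the cost of computing them.

Several quantitative questions remain open. The upper and lower bounds on $\ell_*$ differ in the exponent, and the optimal rate in (4) is unknown. We also do not know whether $\lambda_\delta$ can be made independent of $\delta$, or whether $\ell_*$ is polynomial in $\Lambda$ in fixed dimension.

## Appendix I. Proofs of the Sensitivity Bounds

**Proof of Proposition 1.** Fix the actions, and let $U_t(x)$ be the sum of the $f$-costs from stage $t$ onward. The chain rule gives, in supremum norm,

$$\|\nabla U_t\|\le B+\alpha\|\nabla U_{t+1}\|,\qquad \|\nabla^2U_t\|\le B+B\|\nabla U_{t+1}\|+\alpha^2\|\nabla^2U_{t+1}\|.$$

Hence $f_t+U_{t+1}\circ G_t$ has second derivatives bounded independently of $T$. For $t'<t$, we also have $\|\partial x_t/\partial a_{t'}\|\le B\alpha^{t-t'-1}$. The mixed derivative of the smooth part of $F$ in $(a_{t'},a_t)$ is therefore $O_{B,\alpha}(\alpha^{t-t'-1})$. Integrate it over the two line segments. The $\psi_t$ cancel in mixed differences. ∎

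**Proof of Lemma 1.** Condition on the noise at stages with $w_t=0$ and absorb it into $F$. Noise vectors and inner products below refer to the remaining stages. Let $W=\operatorname{diag}(w_tI)$, and let $E$ be the set of $\xi$ for which (2) holds. Compactness and lower semicontinuity make $E$ closed. On $E$, the vector $Wx(\xi)$ is uniquely determined. Define

$$\Phi(\xi)=\xi+2Wx(\xi).$$

The map $\Phi$ is onto. Given $y$, let $x$ minimize $F(z)+\langle y,z\rangle-\langle z,Wz\rangle$. Completing the square gives (2) for $\xi=y-2Wx$, so $\Phi(\xi)=y$.

The map $\Phi$ is also nonexpansive. Adding (2) for two points of $E$ gives $\langle\Delta\xi,\Delta x\rangle\le-2|\Delta x|_W^2$. Therefore

$$|\Delta\Phi|_{W^{-1}}^2=|\Delta\xi|_{W^{-1}}^2+4\langle\Delta\xi,\Delta x\rangle+4|\Delta x|_W^2\le|\Delta\xi|_{W^{-1}}^2.$$

Thus $\Phi$ is Lipschitz, with Jacobian at most $1$ in absolute value.

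Put $\underline\varphi(y)=\prod_t\inf_{|u|\le2w_t}\varphi_t(y_t+u)$. Since $|\Phi(\xi)_t-\xi_t|\le2w_t$, the area formula gives

$$\mathbb P(E)\ge\int_E\underline\varphi(\Phi(\xi))\,d\xi\ge\int\underline\varphi(y)\,dy\ge\prod_t(1-2\kappa w_t)_+.\qquad∎$$

### A. Exchanging two plans

Put $q=2^{-1/\tau}$, so that $\sum_{i\ge0}q^i\le2\tau$. For the difference $v=y-x$ of two plans, define

$$\Gamma_j(v)=\frac L\tau\sum_tq^{|t-j|}|v_t|^2\le16L.$$

Let $x^S$ and $y^S$ be the plans obtained by exchanging the entries of $x$ and $y$ in $S$. Telescoping over $S$ and over its complement, Assumption 2 gives

$$H(x^S)+H(y^S)-H(x)-H(y)\le\frac L{\tau^2}\sum_{t\in S,\,t'\notin S}q^{|t-t'|}|v_t||v_{t'}|.\tag{5}$$

Use $2|v_t||v_{t'}|\le|v_t|^2+|v_{t'}|^2$. The right side of (5) is then at most $\Gamma_j(v)$ when $S=[j]$, and at most $\Gamma_j(v)+\Gamma_{j'}(v)$ when $S=(j,j']$.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $W$ be an interval of $h$ stages. With probability at least $1-\delta/2$, the following holds for all $\eta\ge0$. Any two plans $y,y'$ that are $\eta$-optimal on $W$ have some $j\in W$ with

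$$\Gamma_j(y-y')\le4\eta+cL\lambda_\delta^h.$$

*Proof.* Put $A=600L$, $\ell=\lceil4\tau+2400\Lambda\rceil$ and $p=e^{-8000\Lambda}$.

*Step 1: a local reference plan.* Take a subinterval of $W$ of length $2m\ell$, and shift time so that it is $I=(-m\ell,m\ell]$. Freeze the actions outside $I$ at deterministic values, and let $x$ minimize $H$ over the actions in $I$. It is almost surely unique and depends only on the noise in $I$.

Let $I_k=(-k\ell,k\ell]$ and $B_k=I_k\setminus I_{k-1}$, omitting stages outside the horizon. Call $i\in[m]$ *good* if the frozen problem satisfies (2) with

$$w_t=\frac A\ell\,4^{-|k-i|}\qquad(t\in B_k,\ k\le m).$$

These weights are at most $1/(4\kappa)$ and sum to at most $2000L$. By Lemma 1, each $i$ is good with probability at least $p$. The number $N\le m$ of good indices therefore has mean at least $pm$, and

$$\mathbb P(N\ge pm/2)\ge p/2.\tag{6}$$

*Step 2: each good index gains a factor of two.* Let $y$ be $\eta$-optimal on $W$. Put $v=y-x$ and

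$$E_k=\frac1\ell\sum_{t\in B_k}|v_t|^2\le8,\qquad R_i(v)=128L\sum_{k\ge1}16^{-|k-i|}E_k.$$

For $t\in B_k$, the inequality $q^\ell\le1/16$ gives

$$\sum_{j=(i-1)\ell}^{i\ell-1}\big(q^{|t-j|}+q^{|t+j|}\big)\le8\tau\,16^{1-|k-i|}.$$

By averaging, some $j\in[(i-1)\ell,i\ell)$ satisfies

$$\Gamma_j(v)+\Gamma_{-j}(v)\le R_i(v).\tag{7}$$

This holds for the difference of any two plans.

For $0\le k\le m$, define

$$g_k=\min\{H(z)-H(x):z=y\text{ on }I_k,\ z=x\text{ outside }I\}.$$

For $k>m$, set $g_k=8A+\eta$. Exchanging on $I$ shows that $g_m\le32L+\eta$, so the whole sequence is nondecreasing.

Now exchange on $S=(-j,j]$, with $j$ from (7). Since $I_{i-1}\subseteq S\subseteq I$ and $H(y^S)\ge H(y)-\eta$, inequality (5) gives

$$g_{i-1}\le R_i(v)+\eta.\tag{8}$$

Put $u_i=\sup_{k\ge i}2^{i-k}g_k$. Then $u_{i-1}=\max(g_{i-1},u_i/2)\le u_i$, and $u_m\le8A+\eta$.

Suppose $i$ is good. Then $A4^{-|k-i|}E_k\le g_k$ for every $k$. This follows from (2) when $k\le m$, and from $E_k\le8$ otherwise. Consequently

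$$R_i(v)\le\frac{128L}A\sum_k4^{-|k-i|}g_k\le\frac{128L}A\Big(\frac13+2\Big)u_i\le\frac{u_i}2.$$

Together with (8), this yields $u_{i-1}-2\eta\le(u_i-2\eta)/2$.

On the event in (6), let $i$ be the smallest good index. It does not depend on $y$. The other $N-1$ good indices give $u_i\le2\eta+8A2^{1-N}$, so

$$R_i(y-x)\le\eta+8A2^{-N}.$$

The same bound holds for $y'$. Since $R_i$ is a nonnegative quadratic form, (7) applied to $y-y'$ produces $j\in I$ with

$$\Gamma_j(y-y')\le4\eta+32A\,2^{-pm/2}.\tag{9}$$

*Step 3: independent trials.* Put $k_0=\lceil(2/p)\log(2/\delta)\rceil$ and $m=\lfloor h/(2k_0\ell)\rfloor$. If $m=0$, then (9) follows from $\Gamma_j\le16L$.

Otherwise, $W$ contains $k_0$ disjoint subintervals of length $2m\ell$. Their events (6) are independent, so at least one occurs with probability at least $1-\delta/2$. Finally,

$$2^{-pm/2}\le2\cdot2^{-p^2h/(16\ell\log(2/\delta))}\le2\lambda_\delta^h$$

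when $c_0$ is large enough. ∎

**Proof of Theorem III.1.** Let $x$ be the global minimizer, and suppose $h<T$. Apply Lemma 2 to $x$ and $y$ on $[h]$, and exchange their first $j$ entries. By (5), the plan $z=x^{[j]}$ has $z_1=y_1$ and

$$H(z)-H(x)\le5\eta+cL\lambda_\delta^h.$$

If $h\ge T$, take $z=y$. Now apply Lemma 1 with $w_1=\delta/(4\kappa)$ and all other weights zero. A union bound gives (3). ∎

**Proof of Corollary 1.** Let $\theta''$ equal $\theta'$ through stage $h$ and $\theta$ afterward. Theorem III.1 at $\theta''$, with $\eta=0$, bounds $|\pi_{\theta'}-\pi_{\theta''}|$.

Put $e_t=|\zeta_t-\zeta_t''|$ and $\bar e=\sum_te_t$. We may assume $\bar e>0$. Apply Lemma 1 at $\theta$ with $w_t=\frac\delta{4\kappa}(\mathbf 1_{t=1}+e_t/\bar e)$. With probability at least $1-\delta$, the difference $v$ of the optimal plans for $\theta$ and $\theta''$ satisfies $\sum w_t|v_t|^2\le\sum e_t|v_t|$. Hence

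$$\frac\delta{4\kappa}|v_1|^2\le\sum_te_t\Big(|v_t|-\frac{\delta|v_t|^2}{4\kappa\bar e}\Big)\le\frac{\kappa\bar e^2}\delta.$$

Thus $|v_1|\le2\kappa\bar e/\delta$. ∎

### B. Arbitrary constraints

**Proof of Theorem III.2.** Put $b=1+\kappa D$, $x=\log\log R$ and $q=\lfloor x/(8b)\rfloor$. If $q<2$, the trivial bound $4$ suffices. Otherwise $x\ge16$. Set

$$n_0=\lceil4bq\rceil\le x,\qquad K=\lfloor\log_q(R/(qn_0))\rfloor\ge e^x/x.$$

Cover all but a fraction $1/q$ of $[T]$ by disjoint blocks of length $n_0q^K$. Divide each block into $q$ equal children, repeatedly, until the length is $n_0$. Every block satisfies $Z|I|\le D$.

Call a block $I$ *good* if, for some child $I'$, the function $H_I$ satisfies (2) in the outputs, with weights $qD/|I|$ on $I\setminus I'$ and zero on $I'$. Lemma 1 applies here after minimizing the cost over trajectories with given outputs, which preserves lower semicontinuity.

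An efficient trajectory has excess at most $2D$ on $I$. If $I$ is good, its outputs on $I\setminus I'$ are therefore within squared distance $2|I|/q$ of the minimizing outputs. Any two efficient trajectories then satisfy

$$\sum_{t\in I}|a_t(z_t)-a_t(z_t')|^2\le\frac{8|I|}q+4|I'|=\frac{12|I|}q.$$

Fix a covered stage, with nested blocks $I_0\subset\dots\subset I_K$. The goodness of $I_1,\dots,I_{k-1}$ depends only on the noise in $I_{k-1}$. Conditionally on that noise, $I_k$ is good with probability at least $e^{-4\kappa qD}\ge e^{-x/2}$. The probability that none of these blocks is good is thus at most

$$\exp(-Ke^{-x/2})\le\exp(-e^{x/2}/x)\le1/q.$$

Sum over the maximal good blocks, and use the bound $4$ at all other stages. The expectation in (4) is at most $20/q$, as required.

For the last assertion, put $R=D/Z$. If $T\ge\sqrt R$, use the bound just proved and adjust $c$. Otherwise apply Lemma 1 with $w_t=u/(2\kappa T)$ and $u=R^{-1/4}$. With probability at least $1-u$, every trajectory within $ZT$ of the minimum has mean squared output error at most $2\kappa ZT/u\le2\kappa Du$. The expectation in (4) is then at most $c(1+\kappa D)R^{-1/4}$. ∎

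## Appendix II. Proof of the Lower Bound

The construction uses repeated maximization to cancel the growth of random fluctuations.

Call a real random variable $Y$ *$(m,\rho)$-tight* if it has a log-concave density and

$$\mathbb P(Y\ge m)\ge\tfrac12,\qquad\mathbb P(Y\ge m+u)\le e^{-\rho u}\quad(u\ge0).$$

We use two facts from [16]. Convolution preserves log-concavity, and a log-concave density has log-concave distribution and survival functions. It follows that a maximum of independent copies also has a log-concave density.

**Lemma 3.** Let $X$ have a log-concave density, and let $b>4$ be an integer. Suppose $\mathbb P(X\ge x_0)\ge1/4$ and $\mathbb P(X\ge x_0+u_0)\le1/b$. Then the maximum of $b$ independent copies of $X$ is $(m,\log(b/4)/u_0)$-tight for some $m\ge x_0$.

*Proof.* Choose $m\in(x_0,x_0+u_0]$ with $\mathbb P(X\ge m)=1/b$. The log survival function is concave and falls by at least $\log(b/4)$ on $[x_0,m]$. Hence

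$$\mathbb P(X\ge m+u)\le b^{-1}e^{-u\log(b/4)/u_0}.$$

Use a union bound and $1-(1-1/b)^b\ge1/2$. ∎

**Proof of Theorem IV.1.** Put $T_0=2^K$, $b=K^K$ and $M=K^2\log K$.

*Step 1: the action sets.* A *label* is

$$\omega=(\omega_0,\dots,\omega_{K+1})\in[b^K]\times[b]^K\times[2b].$$

The number $N$ of labels satisfies $NT_0\le e^{3M}$. The *parity* of a label is that of $\omega_{K+1}$. A sequence of labels has a *violation* between $t$ and $t+1$ if, for some $k$, its digit $\omega_k$ changes although both stages lie in the same dyadic block of length $2^k$.

Draw independent vectors $x_t(\omega)\sim N(0,I/(4d))$, where $d=\lceil c_1M\rceil$. For a large absolute constant $c_1$, chi-squared tail bounds give the following with probability at least $0.99$: all vectors have norm at most $1$, and any two are at distance at least $1/2$. Put $\mathcal A_t=\{x_t(\omega)\}_\omega$ for $t\le T_0$.

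The *gain* of a sequence is $-\sum_t\langle\xi_t,x_t(\omega(t))\rangle$. In Steps 2 and 3 we fix any $\xi$ with $0<|\xi_t|\le1$ and take probabilities over the Gaussian vectors, without conditioning on their norms or distances.

*Step 2: fluctuations stay bounded.* Let $I$ be a dyadic block of length $2^k$, and fix the digits above $k$. Let $Y_I$ be the largest gain on $I$ among sequences without violations. Its law does not depend on the fixed digits.

For $k=0$, it is a maximum of $b^K=e^M$ independent centered Gaussians with a common variance at most $1/(4d)$. Lemma 3, with $x_0=0$ and $u_0=1$, gives tightness with rate $M-\log4$.

For $k\ge1$, it is a maximum of $b$ independent copies of $Y_{I'}+Y_{I''}$, where $I'$ and $I''$ are the halves of $I$. Suppose the two independent summands are tight with rate $\rho$. Comparison with exponential variables gives

$$\mathbb P(Y_{I'}+Y_{I''}\ge m_{I'}+m_{I''}+u)\le(1+\rho u)e^{-\rho u}.$$

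At $u=0$ the probability is at least $1/4$. With $B=\log b$, it is at most $1/b$ when $\rho u=B+2\log B$. Lemma 3 gives $m_I\ge m_{I'}+m_{I''}$ and the new rate

$$\rho\,\frac{B-\log4}{B+2\log B}\ge\rho\Big(1-\frac6K\Big).$$

Thus every $Y_I$ is $(m_I,\rho)$-tight with $\rho=e^{-13}M$. In particular, $\mathbb Ee^{\rho(Y_I-m_I)/2}\le2$. Put $m=m_{[T_0]}$. Every dyadic partition of $[T_0]$ satisfies $\sum_Im_I\le m$.

*Step 3: each violation gains at most a constant.* Put $u=16e^{13}$, so that $\rho u=16M$. Consider a sequence with $j\ge1$ violations. Its maximal dyadic blocks without internal violations partition $[T_0]$. There are at most $Kj+1$ of them, since each violation lies inside at most $K$ dyadic blocks.

The higher digits on such a block are determined by the label next to the nearest violation inside its parent. Hence the partition and all its higher digits are determined by the positions of the violations and the labels on both sides of them. There are at most $(T_0N^2)^j\le e^{6Mj}$ choices.

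For each choice, the gain is at most a sum of independent variables $Y_I$, and

$$\mathbb P\Big(\sum_IY_I>m+uj\Big)\le2^{Kj+1}e^{-8Mj}\le e^{-7Mj}.$$

The union over all choices and all $j\ge1$ has probability at most $\sum_{j\ge1}e^{-Mj}$.

Among sequences without violations, some gain exceeds $m+u$ with probability at most $2be^{-16M}$. Each parity has a sequence of gain at least $m$, except with probability at most $2^{-b}$. For large $K$, therefore, both of the following hold with probability at least $0.99$:

1. Each parity has a sequence without violations whose gain is at least $m$.
2. Every sequence with $j$ violations has gain at most $m+u\max(j,1)$.

By Fubini's theorem, we can fix vectors satisfying the norm and distance conditions such that both properties hold with probability at least $0.9$ over $\xi$.

*Step 4: the last price selects the parity.* Add stage $T=T_0+1$ with actions $\pm e_1$, where $e_1$ is a unit vector, and associate one action with each parity. Count a mismatch with the parity at stage $T_0$ as one more violation. Let $F$ be $2u$ times the number of violations.

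Only consecutive stages interact. Their mixed differences are at most $4u$, and distinct actions are at least $1/2$ apart. Hence Assumption 2 holds with $\tau=1$ and $L=32u$.

Set $\zeta_t=0$ for $t<T$ and $\zeta_T=\pm(2u+2)e_1$. The sign forces the last action. By property 1, some plan with that last action has no violation and gain at least $m$. By property 2, any plan with $j\ge1$ violations has gain minus $F$ at most $m-uj$. The two optimal plans therefore have no violations and opposite parities. They are at distance at least $1/2$ at every stage. ∎

To obtain the limitation on (4), restrict both plans to $[T_0]$, where their costs agree, and include the previous label in the state. Both are $(4u,0)$-efficient. Scale the actions and $F$ by $1/d$. Now $\kappa D=4u$, while the mean squared distance is at least $1/(4d^2)$. This exceeds any constant multiple of $(\log T_0)^{-5}$ for large $K$.

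## Appendix III. Proofs of the Performance Guarantees

**Proof of Theorem IV.2.** Let $U_t$ be the minimum of $H$ over plans beginning with $\hat a_1,\dots,\hat a_{t-1}$, attained at $x$. The regret is $\sum_t(U_{t+1}-U_t)$. A term vanishes if the controller's window reaches stage $T$.

Otherwise, let $y$ be the controller's plan. Both $x$ and $y$ are $0$-optimal on $W=[t,t+h)$, and they agree before $t$. For any $j\in W$, exchanging their first $j$ entries gives

$$U_{t+1}-U_t\le\Gamma_j(y-x)\le16L.$$

Lemma 2 holds simultaneously for all plans, so it applies even though the past actions depend on the noise. Thus

$$\mathbb E[U_{t+1}-U_t]\le cL(\lambda_\delta^h+\delta).$$

Choose $\log(2/\delta)=1+\sqrt{h/\ell_*}$ and sum over $t$. ∎

**Proof of Theorem IV.3.** Put $\epsilon=1/(nL_Q)$. Choose

$$h=\lceil c\ell_*\log^2(\ell_*/\epsilon)\rceil,\qquad\eta=\epsilon^3/(c\kappa),$$

so that the right side of (3), at failure probability $\epsilon$, is at most $\epsilon^2$.

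Partition $\Theta$ into cells in which each of the first $\min(h,T)$ prices varies by at most $\eta/(2h)$. The logarithm of the number of cells is at most $cd\ell_*\log^3(nL_Q\ell_*(1+\kappa))$. Choose a representative $\theta_j$ in each cell. By Theorem III.1, there is a set $B_j$ of next states, of probability at most $\epsilon$, outside which every policy in the cell is within $\epsilon$ of $\pi_{\theta_j}$.

For $Q,Q'\in\mathcal F$, put $Y=r+\gamma Q(s',\pi_\theta(s'))$ and

$$X=(Q'(s,a)-Y)^2-(\mathcal T^{\pi_\theta}Q(s,a)-Y)^2.$$

Then $\mathbb EX=\|Q'-\mathcal T^{\pi_\theta}Q\|_{2,\mu}^2$, $|X|\le V^2$ and $\mathbb EX^2\le4V^2\mathbb EX$. Replacing $Q,Q'$ by elements of the cover and $\theta$ by $\theta_j$ changes $X$ by at most

$$cV^2\big(1/n+\mathbf 1_{B_j}(s')+\mathbb P(B_j\mid s,a)\big).$$

This error has mean at most $cV^2/n$. Apply Bernstein's inequality to the finitely many representative variables $X$ and to these errors. With probability at least $1-\delta$, all $Q,Q',\theta$ satisfy

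$$|\mathbb E_{\mathcal D}X-\mathbb EX|\le\tfrac12\mathbb EX+\beta.$$

On this event, $Q^{\pi_\theta}\in\mathcal F_\theta$ for every $\theta$. Since $\mathcal T^{\pi_\theta}Q\in\mathcal F$, each $Q\in\mathcal F_\theta$ also satisfies $\|Q-\mathcal T^{\pi_\theta}Q\|_{2,\mu}^2\le4\beta$. The choice of $\hat\theta$ and telescoping of the Bellman residual now give

$$\begin{aligned}
J(\pi_\theta)-J(\pi_{\hat\theta})
&\le\sup_{Q\in\mathcal F_\theta}\big[J(\pi_\theta)-Q(s_0,\pi_\theta(s_0))\big]\\
&=\sup_{Q\in\mathcal F_\theta}\frac{\mathbb E_{d^{\pi_\theta}}[\mathcal T^{\pi_\theta}Q-Q]}{1-\gamma}
\le\frac{2\sqrt{\mathcal C(\theta)\beta}}{1-\gamma}.\qquad∎
\end{aligned}$$
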